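# The Price of Incrementality for Weakly Submodular and Augmentable Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In incremental maximization, a ground set has to be ordered so that every prefix is competitive with the best set of the same size. Disser and Weckbecker (ESA 2025) gave a scaling algorithm for monotone $\gamma$-$\alpha$-augmentable objectives with $\alpha\ge1$. We prove that their bound can be improved by at most an additive $1+\gamma/\alpha$, even with randomization. More generally, we determine the optimal deterministic and randomized competitive ratios for all $\alpha\ge\gamma$, up to a factor $1+o(1)$ as $\gamma\to0$. For submodularity ratio $\gamma$, they are $\frac{2+o(1)}{\gamma\ln(1/\gamma)}$ and $\frac{1+o(1)}{\gamma\ln(1/\gamma)}$, respectively. For generic submodularity ratio $\gamma$, they are $\Theta(\gamma^{-2/3})$ and $\Theta(\log(1/\gamma))$. The previous guarantee for both classes was of order $1/\gamma$. Our lower bounds are unconditional. Our algorithms, like earlier scaling algorithms, use optimum solutions of fixed cardinality and need not run in polynomial time.

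**2012 ACM Subject Classification** Theory of computation → Online algorithms; Mathematics of computing → Combinatorial optimization

**Keywords and phrases** incremental maximization, lower bounds, submodularity ratio, augmentability

## 1 Introduction

A system that is built one component at a time should be useful at every stage. This is hardest to achieve when components complement each other, because a group may reveal most of its value only when it is nearly complete. A few steps spent on early benefit can then be costly later. We determine how costly under three standard restrictions on complementarity.

An instance of *incremental maximization* (IncMax) consists of a finite set $U$ and a monotone objective $f\colon2^U\to\mathbb R_{\ge0}$. All objectives in this paper are monotone and not identically zero. We write
$$v(k):=\max\{f(S)\mid S\subseteq U,\ |S|\le k\},\qquad f(e\mid A):=f(A\cup\{e\})-f(A).$$
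For an ordering $\pi$ of $U$, let $\pi(k)$ be the set of its first $k$ elements. The ordering is *$\rho$-competitive* if $v(k)\le\rho f(\pi(k))$ for all $k$. A random ordering is $\rho$-competitive if $v(k)\le\rho\,\mathbb E[f(\pi(k))]$ for all $k$. The *(randomized) competitive ratio* of a class of objectives is the infimum of all $\rho$ such that every instance in the class has a $\rho$-competitive (random) ordering.

▶ **Definition 1.** *Let $\gamma\in(0,1]$ and $\alpha\ge\gamma$. The objective $f$*

- *is* $\gamma$-$\alpha$-augmentable *[8] if, for all $A\subseteq U$ and $\emptyset\ne B\subseteq U$, some $b\in B$ satisfies $f(b\mid A)\ge(\gamma f(A\cup B)-\alpha f(A))/|B|$;*
- *has* submodularity ratio *at least $\gamma$ [5] if $\sum_{b\in B}f(b\mid A)\ge\gamma(f(A\cup B)-f(A))$ for all $A,B\subseteq U$;*
- *has* generic submodularity ratio *at least $\gamma$ [10] if $f(e\mid A)\ge\gamma f(e\mid B)$ for all $A\subseteq B\subseteq U$ and $e\notin B$.*

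The third property implies the second, and the second implies $\gamma$-$\gamma$-augmentability. We require the inequalities for all sets $A$, and do not treat the weak variants that concern only greedy sets.

The greedy algorithm has competitive ratio $\frac\alpha\gamma\cdot\frac1{1-\mathrm e^{-\alpha}}$ for $\gamma$-$\alpha$-augmentable objectives [8]. For $\alpha\ge1$, Disser and Weckbecker [9, Theorem 13] proved that a scaling algorithm has competitive ratio at most
$$\frac{\alpha}{2\gamma}+1+\sqrt{\frac{\alpha^2}{4\gamma^2}+1}\ \le\ \frac\alpha\gamma+1+\frac\gamma\alpha, \tag{1}$$
which is better than greedy for small $\gamma$. Their algorithm applies to the larger class of *$\beta$-accountable* objectives, here with $\beta=\gamma/\alpha$. In that class, every set $S$ has an ordering whose $i$-th prefix is worth at least $\beta\frac i{|S|}f(S)$. They showed that the algorithm is asymptotically optimal for this class as $\beta\to0$. This leaves open how much better one can do for the classes in Definition 1.

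### Our results

Let $\rho(\gamma,\alpha)$ and $\rho_{\rm rand}(\gamma,\alpha)$ be the competitive ratio and the randomized competitive ratio of $\gamma$-$\alpha$-augmentable objectives.

▶ **Theorem 2.** *As $\gamma\to0$, uniformly in $\alpha\ge\gamma$,*
$$\rho(\gamma,\alpha)=\frac\alpha\gamma\cdot\frac{1+o(1)}{1-\gamma^{\alpha/2}},\qquad \rho_{\rm rand}(\gamma,\alpha)=\frac\alpha\gamma\cdot\frac{1+o(1)}{1-\gamma^{\alpha}}.$$
*Moreover, $\rho_{\rm rand}(\gamma,\alpha)\ge\alpha/\gamma$ for all $\gamma\in(0,1]$ and $\alpha\ge1$.*

Thus (1) is optimal up to an additive $1+\gamma/\alpha$. For small $\alpha$, however, the optimal ratio is far below $1/\gamma$.

▶ **Theorem 3.** *As $\gamma\to0$, objectives with submodularity ratio at least $\gamma$ have competitive ratio $\frac{2+o(1)}{\gamma\ln(1/\gamma)}$ and randomized competitive ratio $\frac{1+o(1)}{\gamma\ln(1/\gamma)}$.*

In particular, the hypothesis $\alpha\ge1$ for (1) cannot be dropped, since (1) is constant for $\alpha=\gamma$. The factor of 2 is caused by small cardinalities alone: our proof gives a deterministic ordering that meets the smaller bound for all $k\ge1/\gamma$.

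For the generic submodularity ratio, the improvement over $1/\gamma$ is polynomial, and exponential with randomization.

▶ **Theorem 4.** *For sufficiently small $\gamma$, objectives with generic submodularity ratio at least $\gamma$ have competitive ratio between $\frac1{128}\gamma^{-2/3}$ and $8\gamma^{-2/3}$, and randomized competitive ratio $\Theta(\log(1/\gamma))$.*

Finally, for $\alpha=1$ and $\gamma\to0$, the additive constant $1$ in (1) can be lowered to $\frac14$ and no further.

▶ **Theorem 5.** *For $\gamma\le\frac12$, we have $\frac1\gamma+\frac1{4+6\gamma}\le\rho(\gamma,1)\le\frac1\gamma+\frac1{4-\gamma}$.*

These results concern small $\gamma$. They do not narrow the known gaps for submodular or subadditive objectives.

### Related work

Bernstein et al. [1] introduced the framework and the technique of concatenating optimum solutions of growing sizes. They obtained the ratio $2.618$ for $1$-accountable objectives. For the same class, Disser et al. [7] proved a lower bound of $2.246$ and a randomized upper bound of $1.772$.

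The closest work to ours is [9]. Its lower bound uses a set whose value jumps when the last element is added, together with a single element that is needed early. Our constructions develop this idea with many sets and, for $\alpha<1$, with a gradual increase before the jump.

Das and Kempe [5] proved the greedy guarantee $1/(1-\mathrm e^{-\gamma})>1/\gamma$ for submodularity ratio $\gamma$, and Bian et al. [2] showed that it is tight for greedy. To our knowledge, no incremental guarantee of order $o(1/\gamma)$ was known, even for the generic submodularity ratio (see [6, Table 1]). Harshaw et al. [11] showed that polynomially many value queries do not suffice to beat greedy for submodularity ratio $\gamma$. Their hard functions involve products similar to (4) below.

Bienkowski et al. [3] recently placed the competitive ratio of submodular objectives in $[1.25,1.373]$. The algorithm for Theorem 5 adapts their rule for choosing phases. The randomly shifted geometric thresholds used for Theorem 4 are a standard tool, see [4, 7].

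## 2 Competitive Bounds

For each $k\ge1$, fix a set $O_k$ with $|O_k|\le k$ and $f(O_k)=v(k)$. Order $O_k$ greedily, starting from $\emptyset$ and always taking an element of $O_k$ of largest marginal value. For $0\le s\le k$, let $g_k(s)$ be the value of the first $\min\{s,|O_k|\}$ elements.

A *schedule* $(c_1,c_2,\dots)$ adds $O_{c_1},O_{c_2},\dots$ in consecutive phases, each in its greedy order. Phase $i$ lasts exactly $c_i$ steps. A step is idle if its element is already present or the set is exhausted. Step $t$ is *good* if the value after it is at least $v(t)/\rho$. Deleting idle steps and appending unused elements gives an ordering that is at least as valuable at every step.

Our algorithm has parameters $\rho,\theta>1$ and $N$. With $J:=\lceil\log_\theta\rho\rceil$, we assume
$$4J\le N\le\gamma\rho^2/32 \tag{2}$$
and the following two properties.

**(A)** $g_k(s)\ge\gamma\frac skv(k)$ for all $1\le s\le k$.

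**(B)** $\rho\, g_k(k-r)\ge\theta^{2-\ell}v(k)$ for all integers $k\ge N$, $1\le\ell\le J$ and $0\le r\le2\ell k/N$.

Property (A) is $\gamma$-accountability of the optimum solutions. It implies $v(1)>0$ and
$$v(k)\le\frac{k}{\gamma s}\,v(s)\qquad\text{for }1\le s\le k. \tag{3}$$
Property (B) says that a nearly complete optimum solution is already competitive.

Call $k\in\mathbb N$ *steep* if $v(4k)>\rho v(k)$. Call $c\in\mathbb N$ *clear* if $[c,Nc]$ contains no steep number. Plain doubling of the cardinality fails only near steep numbers. The key fact is that these come in widely separated clusters.

▶ **Observation 6.** *Assume (2) and (A).*

**(i)** *If $k$ is steep and $u$ is the largest steep number below $4k$, then every integer in $(u,2u]$ is clear.*

**(ii)** *If $u$ is steep and $c\le u$, then $v(u)<\frac{4u}{\gamma\rho c}v(c)\le\frac{u}{8Nc}\,\rho v(c)$.*

**Proof.** If (i) fails, there is a steep $k'$ with $u<k'\le2Nu<8Nk$. By the choice of $u$, we have $k'\ge4k$. Hence
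$$v(4k')>\rho v(k')\ge\rho v(4k)>\rho^2v(k).$$
But (3) and (2) give $v(4k')\le32Nv(k)/\gamma\le\rho^2v(k)$, a contradiction. For (ii), combine $v(u)<v(4u)/\rho$ with (3) and (2). ◀

A *checkpoint* is a step $T$ that ends a phase of clear cardinality $c$, where $T\le2c$. From a checkpoint, the algorithm doubles the cardinality for as long as it stays clear. It then crosses the next cluster of steep numbers in one long phase.

▶ **Lemma 7.** *Assume (2), (A) and (B). Every schedule that ends in a checkpoint $T$ can be extended so that all steps $t\ge T$ are good.*

**Proof.** Let $c$ be the cardinality of the last phase. It suffices to find one more phase that ends in a checkpoint $T'$, such that all steps in $[T,T')$ are good.

**Case 1: $2c$ is clear.** We add a phase of cardinality $2c$. Then $T'=T+2c\le4c$ is a checkpoint. Since $c$ is not steep, we have $v(T')\le\rho v(c)$, so all steps in $[T,T')$ are good.

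**Case 2: $2c$ is not clear.** As $c$ is clear, there is a steep $k\in(Nc,2Nc]$. Let $u$ be the largest steep number below $4k$, so that $Nc<u<8Nc$. By Observation 6(ii), all steps in $[T,u]$ are good, whatever we add.

Put $b_i:=u+1+iT$ for $0\le i\le J$. Since $JT\le2Jc<u$, these numbers lie in $(u,2u]$, so they are clear. In particular, $b_0$ is not steep, and
$$v(b_J)\le v(4b_0)\le\rho v(b_0)\le\theta^Jv(b_0).$$
Hence there is a smallest $j<J$ with $v(b_{j+1})\le\theta v(b_j)$. We add a phase of cardinality $c':=b_j>Nc$. It ends at $T'=b_{j+1}\le2c'$, which is a checkpoint.

Now let $t\in[b_i,b_{i+1})$ with $i\le j$, and put $\ell:=j-i+1$. By the choice of $j$,
$$v(t)\le v(b_{i+1})\le\theta^{2-\ell}v(c').$$
The number of steps left in the phase is $T'-t\le\ell T\le2\ell c'/N$. Thus step $t$ is good by (B). ◀

It remains to reach a first checkpoint. Only one situation causes difficulty.

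▶ **Corollary 8.** *Assume (2), (A) and (B). There is a clear number $c\le4N+1$. Moreover, either a $\rho$-competitive ordering exists, or there is a steep $u<4N$ such that $u+1$ is clear and $v(u+1)>\rho v(1)>2v(u)$.*

**Proof.** If $1$ is clear, apply Lemma 7 to a single phase of cardinality $1$. Otherwise, some $k\le N$ is steep. Observation 6 then yields a steep $u<4N$ such that $u+1$ is clear and $2v(u)<\rho v(1)$. If $v(u+1)\le\rho v(1)$, the schedule $(1,u+1)$ is good in steps $1,\dots,u+1$. It ends in the checkpoint $u+2$, so Lemma 7 applies. ◀

We now turn to augmentable objectives. Until Proposition 15, we assume $\gamma\le\alpha\le1$ and write
$$\beta:=\gamma/\alpha,\qquad L:=\ln(1/\gamma),\qquad\Phi(x):=\beta(1-\mathrm e^{-\alpha x}).$$
The two ratios in Theorem 2 are $(1+o(1))/\Phi(L/2)$ and $(1+o(1))/\Phi(L)$.

For $x\ge1$, we have $\gamma/2\le\Phi(x)\le\gamma x$. Since $\Phi$ is increasing and concave with $\Phi(0)=0$, the quotient $\Phi(qx)/\Phi(x)$ lies between $1$ and $q$ for all $q,x>0$. These facts make all estimates below uniform in $\alpha$.

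For $0\le s\le k$, define
$$\psi_k(s):=\beta\Bigl(1-\prod_{m=k-s+1}^{k}\bigl(1-\tfrac\alpha m\bigr)\Bigr). \tag{4}$$

▶ **Observation 9.**

**(i)** *For $s<k$, we have $\psi_k(s+1)-\psi_k(s)=(\gamma-\alpha\psi_k(s))/(k-s)$.*

**(ii)** *$\psi_k$ is increasing and convex, $\psi_k(s)\ge\gamma s/k$, and $\psi_k(s)\le2\gamma s/k$ if $s\le k/2$.*

**(iii)** *$\psi_k(k-r)\ge\Phi(\ln\frac{k+1}{r+1})$ for $0\le r\le k$, and $\psi_k(k-r)\le\Phi(\ln\frac kr)$ for $1\le r\le k$.*

**Proof.** Part (i) is immediate from (4). The first increment is $\gamma/k$, consecutive increments have quotient $\frac{k-s-\alpha}{k-s-1}\ge1$, and the increment at $s$ is at most $\gamma/(k-s)$. This gives (ii). For (iii), multiply the inequalities $(\frac{m-1}m)^\alpha\le1-\frac\alpha m\le(\frac m{m+1})^\alpha$ over $m=r+1,\dots,k$. ◀

▶ **Lemma 10.** *If $f$ is $\gamma$-$\alpha$-augmentable with $\alpha\le1$, then $g_k(s)\ge\psi_k(s)v(k)$ for $0\le s\le k$.*

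**Proof.** Let $\Delta_s:=\max\{0,\beta v(k)-g_k(s)\}$, and let $A$ be the part of $O_k$ added in the first $s<k$ steps. If $A=O_k$, then $\Delta_{s+1}=0$. Otherwise, apply augmentability to $B=O_k\setminus A$, which has at most $k-s$ elements. The next element gains at least $\alpha\Delta_s/(k-s)$. In both cases, $\Delta_{s+1}\le(1-\frac\alpha{k-s})\Delta_s$. The claim follows from $\Delta_0\le\beta v(k)$. ◀

▶ **Theorem 11.** *As $\gamma\to0$, uniformly in $\alpha\in[\gamma,1]$, we have $\rho(\gamma,\alpha)\le\frac{1+o(1)}{\Phi(L/2)}$ and $\rho_{\rm rand}(\gamma,\alpha)\le\frac{1+o(1)}{\Phi(L)}$.*

**Proof.** Fix $\varepsilon\in(0,\frac12)$ and $a\in\{\frac12,1\}$, and let $\gamma$ be small in terms of $\varepsilon$. Set
$$\theta:=1+\varepsilon,\qquad\rho:=\frac{\theta}{(1-\varepsilon)\Phi(aL)},\qquad N:=\frac{\gamma^{-a}}{L^3}.$$
Then $\frac1{\gamma L}\le\rho\le\frac6\gamma$ and $J=O(L)$, so (2) holds. Property (A) follows from Lemma 10 and Observation 9(ii). For $k$ and $r$ as in (B), we have $\frac{r+1}{k+1}\le\frac{2J+1}N\le\gamma^{(1-\varepsilon)a}$. Therefore
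$$g_k(k-r)\ge\Phi((1-\varepsilon)aL)\,v(k)\ge(1-\varepsilon)\Phi(aL)\,v(k)=\theta v(k)/\rho,$$
which implies (B).

**Case 1: $a=\frac12$.** We show that a $\rho$-competitive ordering exists. We may assume that there is a $u$ as in Corollary 8. Start with a phase of cardinality $u+1$, which ends in a checkpoint. By (A), the value after the first step is at least
$$\frac{\gamma v(u+1)}{u+1}>\frac{\gamma\rho}{8N}v(1).$$
By Observation 6(ii), we have $v(u)<\frac{16N}{\gamma\rho}v(1)$. Since $\gamma^2\rho^3\ge\frac1{\gamma L^3}\ge128N^2$, steps $1,\dots,u$ are good. Lemma 7 handles the remaining steps.

**Case 2: $a=1$.** Take a clear $c\le4N+1\le1/\gamma$. With probability $1-\varepsilon$, start with a phase of cardinality $c$ and continue by Lemma 7. This gives expected value at least $(1-\varepsilon)v(t)/\rho$ for all $t\ge c$.

With probability $\varepsilon$, choose $i$ uniformly from $\{0,\dots,\lfloor2\log_2(1/\gamma)\rfloor\}$. Start with a smallest set of value at least $2^iv(1)$, if there is one. For $t<c$, (3) gives $v(t)\le\gamma^{-2}v(1)$, so some choice of $i$ yields value at least $v(t)/2$ by step $t$. The expected value at step $t$ is thus $\Omega(\varepsilon/L)\cdot v(t)\ge v(t)/\rho$.

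Letting $\varepsilon\to0$ proves both bounds. ◀

For the lower bounds, let $\varphi_k(s):=\psi_k(s)$ for $s<k$, and $\varphi_k(k):=1$. Since $\psi_k(k)\le1$, the function $\varphi_k$ is increasing and convex. Given a partition of $U$ into *blocks* $X_i$ with weights $x_i>0$, we define the *block objective*
$$f(S):=\sum_ix_i\,\varphi_{|X_i|}(|S\cap X_i|).$$

▶ **Lemma 12.** *Every block objective satisfies $\sum_{b\in B}f(b\mid A)\ge\gamma f(A\cup B)-\alpha f(A)$ for all $A,B\subseteq U$. In particular, it is $\gamma$-$\alpha$-augmentable.*

**Proof.** The inequality is linear in $f$, so it suffices to consider one block $X$ of size $k$ and weight $1$. Let $s=|A\cap X|$ and $s'=|(A\cup B)\cap X|$. If $s=k$, the right-hand side is at most $0$. Otherwise, we need
$$(s'-s)\bigl(\varphi_k(s+1)-\varphi_k(s)\bigr)\ge\gamma\varphi_k(s')-\alpha\varphi_k(s). \tag{5}$$
This holds for $s'=s$ because $\alpha\ge\gamma$, and for $s'=k$ by Observation 9(i). The left-hand side is linear in $s'$ and the right-hand side is convex, so it also holds in between. ◀

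The deterministic construction uses a chain of blocks of almost equal size and slowly growing weight. It forces a competitive ordering to begin with the lightest block of the chain, which is too weak in the first few steps.

▶ **Theorem 13.** *As $\gamma\to0$, uniformly in $\alpha\in[\gamma,1]$, there are block objectives on which every ordering has competitive ratio at least $(1-o(1))/\Phi(L/2)$.*

**Proof.** Fix $\varepsilon\in(0,\frac12)$, and let $\gamma$ be small in terms of $\varepsilon$. Let $h$ be the least integer with $(1+\varepsilon)^{1-h}\le\sqrt\gamma$, and put
$$m:=\Bigl\lceil\frac{2h}{\varepsilon\sqrt\gamma}\Bigr\rceil,\qquad\lambda:=\Phi(\ln(2m)).$$
For $j=1,\dots,h$, the block $X_j$ has size $m+j$ and weight $x_j:=(1+\varepsilon)^{j-h}$. One more block $X_0$ has size $h$ and weight $x_0:=\varepsilon\lambda$. Since $h=O(L)$, we have $\lambda=(1+o(1))\Phi(L/2)$. Furthermore,
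$$\frac\gamma2\le\lambda\le\frac{\sqrt\gamma}2\le x_1\le\sqrt\gamma,\qquad\frac hm\le\frac{\varepsilon\sqrt\gamma}2\le\varepsilon x_1.$$
All blocks have size at most $2m$. By Observation 9(iii), an incomplete block $X_j$ contributes at most $\lambda x_j$. If $j\ge1$ and $s$ of its elements are present, it also contributes at most $\lambda x_js/m$, by convexity.

Suppose that an ordering $\pi$ satisfies
$$f(\pi(t))>(1+\varepsilon)(1+2\varepsilon)\lambda\, v(t)\qquad\text{for all }t\ge1. \tag{6}$$
If $\pi(m+h)$ contains none of the blocks $X_1,\dots,X_h$ completely, its value is at most $x_0+\lambda(m+h)/m\le(1+2\varepsilon)\lambda$. This contradicts (6), because $v(m+h)\ge1$.

Hence $X_j\subseteq\pi(m+h)$ for some $j\ge1$. This prefix has fewer than $h$ other elements, so it contains no other complete block. For every $t\le m+h$ with $X_j\not\subseteq\pi(t)$, we obtain
$$f(\pi(t))\le\lambda x_j+\lambda\frac hm+\lambda x_0\le(1+2\varepsilon)\lambda x_j. \tag{7}$$
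If $j\ge2$, then (7) applies to $t=m+j-1$, where $v(t)\ge x_j/(1+\varepsilon)$. This contradicts (6), so $j=1$.

Since $v(m+1)\ge x_1$, comparing (6) and (7) at $t=m+1$ shows that $\pi(m+1)=X_1$. But then
$$f(\pi(h))\le\lambda x_1\frac hm\le\frac\gamma2\,\varepsilon\lambda\le\lambda x_0\le\lambda v(h),$$
again contradicting (6). So no ordering satisfies (6), and we let $\varepsilon\to0$. ◀

For randomized lower bounds we use averaging. If every ordering has average value at most $\mu$ of $f(\pi(k))/v(k)$ over a fixed list of cardinalities $k$, then no random ordering is better than $\frac1\mu$-competitive.

▶ **Theorem 14.** *As $\gamma\to0$, uniformly in $\alpha\in[\gamma,1]$, there are block objectives on which every random ordering has competitive ratio at least $(1-o(1))/\Phi(L)$.*

**Proof.** Let $q:=\lceil L\rceil$, $n:=q\lceil1/\gamma\rceil$ and $D:=qn$. For $i=1,\dots,n$, the block $X_i$ has size $k_i:=D^i$ and weight $x_i:=n^i$. Fix an ordering $\pi$, and put
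$$r_i:=|X_i\setminus\pi(k_i)|=|\pi(k_i)\setminus X_i|.$$
At step $k_i$, the blocks with index below $i$ contribute at most $2x_i/n\le2\gamma x_i/q$. By Observation 9(ii), those with index above $i$ contribute at most $k_i\cdot2\gamma q^{-(i+1)}=2\gamma x_i/q$. As $v(k_i)\ge x_i$,
$$\frac{f(\pi(k_i))}{v(k_i)}\le\varphi_{k_i}(k_i-r_i)+\frac{4\gamma}q.$$

Call $i$ *busy* if $r_i\le k_i/2$. If $i'<i$ are consecutive busy indices, then $\pi(k_i)$ contains at least half of $X_{i'}$, so $r_i\ge k_{i'}/2$.

For the first busy index, if there is one, set $\ell_i:=0$ and use $\varphi_{k_i}\le1$. For every other index, set $\ell_i:=\ln(k_i/r_i)$, so that $\varphi_{k_i}(k_i-r_i)\le\Phi(\ell_i)$ by Observation 9(iii). We have $\ell_i\le\ln2$ if $i$ is not busy, and $\ell_i\le\ln2+(i-i')\ln D$ if $i$ is busy with busy predecessor $i'$. Thus $\sum_i\ell_i\le n\ln(2D)$. By concavity of $\Phi$,
$$\frac1n\sum_{i=1}^n\frac{f(\pi(k_i))}{v(k_i)}\le\Phi(\ln(2D))+\frac1n+\frac{4\gamma}q=(1+o(1))\Phi(L).$$
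The last step uses $\ln(2D)=(1+o(1))L$, $\frac1n\le\frac\gamma q$ and $\Phi(L)\ge\gamma/2$. ◀

▶ **Proposition 15.** *For all $\gamma\in(0,1]$ and $\alpha\ge1$, we have $\rho_{\rm rand}(\gamma,\alpha)\ge\alpha/\gamma$.*

**Proof.** Let $\beta=\gamma/\alpha$. We use block objectives with $\varphi_k(s):=\min\{\gamma s/k,\beta\}$ for $s<k$ and $\varphi_k(k):=1$. For $\alpha=1$, Lemma 12 applies unchanged. For $\alpha>1$ and $k\ge\alpha^2/(\alpha-1)$, we verify (5) directly.

If $\varphi_k(s)=\beta$, the right-hand side is at most $0$. Otherwise, $s<k/\alpha$ and hence $k-s>\alpha$. For $s'<k$, concavity on $\{0,\dots,k-1\}$ bounds the left-hand side from below by $\varphi_k(s')-\varphi_k(s)$, which suffices. For $s'=k$, the left-hand side is
$$(k-s)\min\{\gamma/k,\ \beta-\varphi_k(s)\}\ge\min\{\gamma-\varphi_k(s),\ \alpha(\beta-\varphi_k(s))\}\ge\gamma-\alpha\varphi_k(s).$$

Now let $n$ be large, and take blocks $X_1,\dots,X_n$ of sizes $k_i=n^{2i}$ and weights $x_i=n^i$. At step $k_i$, the blocks other than $X_i$ contribute at most $3x_i/n$. The block $X_i$ contributes at most $\beta x_i$ unless $\pi(k_i)=X_i$, which happens for at most one $i$. So the average of $f(\pi(k_i))/v(k_i)$ is at most $\beta+4/n$, and we let $n\to\infty$. ◀

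**Proof of Theorem 2.** For $\alpha\le1$, combine Lemma 12 with Theorems 11, 13 and 14. For $\alpha\ge1$, Proposition 15 and (1) place both ratios in $[\frac\alpha\gamma,\frac\alpha\gamma+2]$, while $\gamma^\alpha\le\gamma^{\alpha/2}\le\sqrt\gamma$. ◀

## 3 Bounds for Subclasses

### 3.1 Submodularity Ratio

**Proof of Theorem 3.** Objectives with submodularity ratio at least $\gamma$ are $\gamma$-$\gamma$-augmentable, so Theorem 11 applies with $\alpha=\gamma$. Conversely, for $\alpha=\gamma$, Lemma 12 states that block objectives have submodularity ratio at least $\gamma$. So Theorems 13 and 14 apply as well. It remains to note that $\Phi(aL)=1-\mathrm e^{-a\gamma L}=(1+o(1))a\gamma L$. ◀

### 3.2 Generic Submodularity Ratio

Let $f$ have generic submodularity ratio at least $\gamma$. In the greedy order of $O_k$, every increment is at least $\gamma$ times every later increment. Each increment after the first $s\ge1$ is therefore at most $g_k(s)/(\gamma s)$, which gives
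$$v(k)\le\Bigl(1+\frac{k-s}{\gamma s}\Bigr)g_k(s). \tag{8}$$
In particular, (A) and (3) hold. Theorem 4 consists of the next three propositions, in which $\gamma$ is sufficiently small.

▶ **Proposition 16.** *Every objective with generic submodularity ratio at least $\gamma$ has an $8\gamma^{-2/3}$-competitive ordering.*

**Proof.** Set $\rho:=8\gamma^{-2/3}$, $\theta:=2$ and $N:=2\gamma^{-1/3}$. Then (2) holds and $\gamma\rho\le1$. For $k,\ell,r$ as in (B), we have $r\le k/2$, so
$$1+\frac r{\gamma(k-r)}\le1+\frac{4\ell}{\gamma N}=1+\frac{\ell\rho}4\le2^{\ell-2}\rho.$$
Together with (8), this proves (B).

We may thus assume that there is a $u$ as in Corollary 8. Put $W:=v(u+1)$. Since $W>2v(u)$, the set $O_{u+1}$ has $u+1$ elements, and removing any one of them loses more than $W/2$. Hence $g_{u+1}(t)\ge\gamma Wt/2$ for $t\le u+1$.

**Case 1: $v(t)\le\rho\gamma Wt/2$ for all $t\le u$.** A first phase of cardinality $u+1$ is good in steps $1,\dots,u$ and ends in a checkpoint.

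**Case 2: $v(t)>\rho\gamma Wt/2$ for some $t\le u$.** The schedule $(1,t,u+1)$ ends in the checkpoint $T=t+u+2$. Steps $1,\dots,t$ are good because $v(u)<\rho v(1)$. From step $t+1$ on, the value is at least $v(t)$. Every marginal value of $f$ is at most $v(1)/\gamma<W/(\gamma\rho)$. Using $\gamma^2\rho^3=512$, we get
$$v(T-1)\le W+\frac{tW}{\gamma\rho}\le\frac{2tW}{\gamma\rho}\le\rho\cdot\frac{\rho\gamma Wt}2<\rho v(t).$$
So all steps before $T$ are good.

In both cases, Lemma 7 completes the schedule. ◀

The two lower bounds use sums over disjoint blocks. The $s$-th element taken from a block has a prescribed marginal value that depends only on the block and on $s$. Within a block, these values differ by a factor of at most $1/\gamma$, so the generic submodularity ratio is at least $\gamma$.

▶ **Proposition 17.** *There is an objective with generic submodularity ratio at least $\gamma$ on which every ordering has competitive ratio at least $\gamma^{-2/3}/128$.*

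**Proof.** Let $n=2^h\ge2$ be the largest power of two with $\gamma n^3\le1$. For $j=0,\dots,h$, the block $X_j$ has $2n+2^{j+1}$ elements. The first $2n+2^j$ elements taken from it are worth $\gamma2^j$ each, and the last $2^j$ are worth $2^j$ each. Thus $f(X_j)\ge4^j$. It follows that $v(4n)\ge n^2$ and
$$v(2n+z)\ge z^2/16\ge z/8\qquad\text{for }2\le z\le2n.$$

Fix an ordering $\pi$. Call $X_j$ *active* once more than $2n+2^j$ of its elements have been taken. At most one block becomes active within $4n$ steps. If no block with $j\ge1$ does, then $f(\pi(4n))\le4n\cdot\gamma n+1\le5$, and the ratio is at least $n^2/5$.

Otherwise, let $X_j$ be this block, and let $2n+z$ be the last step before it becomes active. Then $2\le2^j\le z<2n$. At this step no block is active, at most $3n$ elements come from $X_j$, and at most $z$ come from other blocks. Hence
$$f(\pi(2n+z))\le3n\cdot\gamma2^j+z\cdot\gamma n\le4\gamma nz\le4z/n^2.$$
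In both cases, the ratio is at least $n^2/32\ge\gamma^{-2/3}/128$. ◀

▶ **Proposition 18.** *Objectives with generic submodularity ratio at least $\gamma$ have randomized competitive ratio $\Theta(\log(1/\gamma))$.*

**Proof.** For the upper bound, let $H:=\lceil\log_2(4/\gamma^2)\rceil$ and $R:=2^H$. Choose $\xi$ uniformly from $\{0,\dots,H-1\}$, and put $y_i:=2^\xi R^iv(1)$ for $i\ge0$. We use the schedule $(c_0,c_1,\dots)$, where $c_i$ is the least $k\ge1$ with $v(k)\ge y_i$, for as long as such a $k$ exists.

Fix $s\ge1$. With probability at least $1/H$, some $y_i$ lies in $(v(s)/2,v(s)]$, and then $c_i\le s$. For $1\le l\le i$, let $q_l:=s/(\gamma R^l)\le s$. By (3), we have $R^i\le s/\gamma$, so $q_l\ge1$. Also by (3), $v(\lceil q_l\rceil)\ge v(s)/R^l\ge y_{i-l}$. Hence $c_{i-l}\le2q_l$, and the phases before phase $i$ take at most $4s/(\gamma R)\le\gamma s$ steps. The expected value at step $s+\lfloor\gamma s\rfloor$ is therefore at least $v(s)/(2H)$.

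Given $t\ge1$, take the largest $s$ with $s+\lfloor\gamma s\rfloor\le t$. Then $s\ge1$ and $t-s\le\lfloor\gamma(s+1)\rfloor\le2\gamma s$. By (8), we have $v(t)\le3v(s)$. So the random ordering is $6H$-competitive.

For the lower bound, let $h$ be the largest integer with $2h\cdot2^h\gamma\le1$. For $j=1,\dots,h$, the block $X_j$ has $h+j$ elements. The last element taken from it is worth $2^j$, and all others are worth $\gamma2^j$. Within $2h$ steps, an ordering completes at most one block $X_j$, and not before step $h+j$. All other marginal values in these steps sum to at most $1$. Since $v(h+i)\ge2^i$,
$$\sum_{i=1}^h\frac{f(\pi(h+i))}{v(h+i)}\le\sum_{i\ge1}2^{-i}+\sum_{i\ge j}2^{j-i}\le3.$$
By averaging, the randomized ratio is at least $h/3=\Omega(\log(1/\gamma))$. ◀

### 3.3 $\gamma$-$1$-Augmentability

To obtain the additive constant for $\alpha=1$, we count the value of earlier phases towards the current one, following Bienkowski et al. [3].

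**Proof of Theorem 5.** Let $y_0=T_0=0$. In phase $i$, choose $c_i\le|U|$ to maximize
$$\sigma_i:=\frac{\gamma v(c_i)-y_{i-1}}{c_i}.$$
If $\sigma_i\le0$, the current solution is $\frac1\gamma$-competitive for all later steps, and we finish arbitrarily. Otherwise, put $y_i:=v(c_i)$ and $T_i:=T_{i-1}+c_i$. Add $O_{c_i}$ in $c_i$ steps, this time greedily with respect to the current solution and with any idle steps last.

The recursion in the proof of Lemma 10 applies with $\alpha=1$ and initial deficit at most $\gamma y_i-y_{i-1}=\sigma_ic_i$. So the value after $s$ steps of the phase is at least $y_{i-1}+s\sigma_i$. The $y_i$ increase, the $\sigma_i$ do not increase, and
$$\gamma v(t)\le y_{i-1}+\sigma_it\qquad\text{for all }t\ge1. \tag{9}$$
In particular, the first phase is $\frac1\gamma$-competitive.

Consider a step $t$ in phase $i+1\ge2$, and let $w:=\gamma v(t)$. We may assume $w>y_i$. Since $\gamma\le\frac12$,
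$$\sigma_iT_i\le\sum_{j\le i}\sigma_jc_j=\gamma y_i-(1-\gamma)\sum_{j<i}y_j\le\gamma(y_i-y_{i-1}).$$
With (9), this yields
$$\frac{T_i}t\le\gamma\,\frac{y_i-y_{i-1}}{w-y_{i-1}}\le\gamma\,\frac{y_i}w.$$
By (9) for phase $i+1$, the value at step $t$ is at least
$$y_i+(t-T_i)\frac{w-y_i}t=w-\frac{T_i}t(w-y_i)\ge w\Bigl(1-\gamma\frac{y_i}w\Bigl(1-\frac{y_i}w\Bigr)\Bigr)\ge\Bigl(1-\frac\gamma4\Bigr)w.$$
The competitive ratio is thus at most $\frac{4}{\gamma(4-\gamma)}=\frac1\gamma+\frac1{4-\gamma}$.

For the lower bound, let $y:=\frac1\gamma+1$, $K:=\lceil2y\rceil$, and $U:=X\cup\{e\}$ with $|X|=K$ and $e\notin X$. With $s=|S\cap X|$, define
$$f_0(S):=\begin{cases}s+y(1-s/K),&\text{if }e\in S,\\ s,&\text{otherwise.}\end{cases}$$
This function is monotone and submodular. Let $f(S):=K/\gamma$ if $X\subseteq S$, and $f(S):=f_0(S)$ otherwise. Then $f$ is monotone and $\gamma f\le f_0\le f$. If $X\not\subseteq A$, then
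$$\sum_{b\in B}f(b\mid A)\ge\sum_{b\in B}f_0(b\mid A)\ge f_0(A\cup B)-f_0(A)\ge\gamma f(A\cup B)-f(A).$$
If $X\subseteq A$, the last expression is at most $0$. So $f$ is $\gamma$-$1$-augmentable.

An ordering that does not start with $e$ has ratio $y$ at step $1$. An ordering that does start with $e$ has value $K-1+y/K\le K-\frac12$ at step $K$, where the optimum is $K/\gamma$. Since $K\le\frac2\gamma+3$, its ratio is at least
$$\frac1\gamma\Bigl(1+\frac1{2K}\Bigr)\ge\frac1\gamma+\frac1{4+6\gamma}.$$
As $y$ also exceeds this bound, the claim follows. ◀

## References

1. A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191(2):953–979, 2022.
2. A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, pages 498–507, 2017.
3. M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
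4. M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
5. A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *Journal of Machine Learning Research*, 19:1–34, 2018.
6. Y. Disser, M. Klimm, A. Lutz, and L. Strubberg. Incremental-decremental maximization. arXiv:2508.14516, 2025.
7. Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker. Incremental maximization via continuization. In *ICALP*, pages 47:1–47:17, 2023.
8. Y. Disser and D. Weckbecker. Unified greedy approximability beyond submodular maximization. *SIAM Journal on Discrete Mathematics*, 38(1), 2024. arXiv:2011.00962.
9. Y. Disser and D. Weckbecker. Incremental maximization for a broad class of objectives. In *ESA*, pages 92:1–92:13, 2025.
10. S. Gong, Q. Nong, W. Liu, and Q. Fang. Parametric monotone function maximization with matroid constraints. *Journal of Global Optimization*, 75, 2019.
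11. C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.
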